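# The Optimal Error of Differentially Private Shortest Distances on Every Minor-Free Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a factor $n^{o(1)}$, the optimal additive error of $(\varepsilon,\delta)$-differentially private all-pairs shortest distances on every $n$-vertex graph that excludes a fixed minor. For constant $\varepsilon$ and inverse-polynomial $\delta$, the error on a distance $d\ge1$ in a graph of tree-width $p$ is $\min\{p^{1/2},d^{1/5}\}$. One mechanism attains this for all pairs at once, with no bound on the weights, and the lower bound holds on each individual graph. The bounded tree-width result of Ebrahimi, Tofighi Mohammadi and Kermani [1] is thus one side of a dichotomy: on every other proper minor-closed class, the error grows as the fifth root of the distance. Our mechanism is not computationally efficient.

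## I. Introduction

### A. Differential Privacy

Differential privacy [2] requires a randomized algorithm to behave almost identically on two inputs that differ in one person's data. The basic question about a family of statistics is how much accuracy this requirement costs.

### B. Sensitivity

The usual way to achieve privacy is to add noise proportional to the sensitivity of the output, that is, the largest change one person can cause. A table of distances has high sensitivity, because one edge can lie on many shortest paths. Its entries are also strongly dependent, and a good mechanism has to exploit this.

### C. Differential privacy on graphs

In Sealfon's model [3], a graph $G$ is public and its non-negative edge weights $w$ are private. Two weight functions are neighbors if $\|w-w'\|_1\le1$. The task is to release all shortest distances with small additive error.

Ebrahimi et al. [1] showed that polylogarithmic error is possible when $G$ has bounded tree-width. This raises two questions. Is tree-width really what makes a given graph hard? And if the tree-width is large, as in a road network, must a short trip suffer the same error as a long one?

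We answer both for all graphs that exclude a fixed minor. Up to $n^{o(1)}$, the optimal error on a distance $d\geq 1/\varepsilon$ is
$$\frac1\varepsilon\min\big\{\sqrt p,\ (\varepsilon d)^{1/5}\big\}.$$

Section II reviews earlier work and Section III explains the approach. Section IV fixes the definitions. Section V gives the algorithm and derives the main theorem from a series of lemmas, which are proved in the Appendix.

## II. Related Works

In this section we omit logarithmic factors and privacy parameters.

Sealfon [3] obtained error $n$ on general graphs and polylogarithmic error on trees. Chen et al. [4] reduced the general bound to $\sqrt n$ under approximate privacy. Bodwin et al. [5] proved a lower bound of $n^{1/4}$.

For tree-width $p$, Ebrahimi et al. [1] obtained error $p^2$ under pure privacy, and Dinitz et al. [6] obtained $p$ under approximate privacy. For weights at most $W$, the latter paper also gives $(nW)^{1/3}$ on minor-free graphs and $(nW^2)^{1/4}$ on grids.

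Fan, Liu and Zou [7] released the distances among $k$ terminals with error $k^{1/2+o(1)}$, and Tofighi Mohammadi and Ebrahimi [8] sharpened this to $\sqrt k$. These results give the best known exponents, $1/3$ on general graphs and $1/4$ on planar graphs.

The term $\sqrt p$ in our theorem is essentially a consequence of [5], [7], [8] and known facts on separators and grid minors. Our contribution is the term $d^{1/5}$, in both directions, and hence the complete characterization.

We use several earlier ideas.

- The recursion on a tree decomposition follows [1]. Bands and portals on shortest-path separators are standard [9].
- The hub selection and the truncated correction in Lemma 3 are adapted from [7].
- The first half of Lemma 6 extends to surfaces the unit-Monge compression of Abboud et al. [10].
- Our lower bound uses a layered graph as in [5], [8] and restricted invertibility as in [8]. What we add is the control of its path lengths.
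- Lemmas 1, 2 and 4 borrow, respectively, the doubling rule of Winnow [11], the extension of mechanisms by an exponential envelope [12], and generalization from sampled queries [13].

## III. Technical Overview

Consider distances up to $D$ in a planar graph. At this scale, the graph has a tree decomposition whose bags consist of a few paths of length about $D$. Placing terminals at spacing $a$ leaves $k=D/a$ terminals per bag. The terminal bound $\sqrt k$ would then give error $D^{1/3}$.

We show that the $k\times k$ table of a bag can be described with about $k$ bits. We also show that a distance table with an $N$-bit description can be released with error $N^{1/4}$. Balancing $a=(D/a)^{1/4}$ gives $D^{1/5}$. There are three challenges.

1. The weights are private, so we do not know which paths are short.
2. A shortest path may cross a bag many times, and rounding errors must not accumulate over the crossings.
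3. Minor-free graphs have vortices, in which paths cross without meeting. This destroys the Monge property behind planar compression.

**Stage 1:** We release a coarse copy of the metric (Lemma 5) and use it to choose the bags. Its distortion is affordable, since it affects only the lengths of the bags. This meets the first challenge.

**Stage 2:** We release the distances within the bags recursively. For the second challenge, a multi-scale description uses only $n^{o(1)}$ rounded numbers per distance (Lemma 7). For the third, a parity argument shows that the shortest paths which touch a vortex pass through few hubs (Lemma 6).

**Stage 3:** We treat the released numbers as shortcuts, and combine the parts of the graph and the scales $D$.

## IV. Preliminaries

Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/10$. Put
$$\ell=\ln(n/\delta),\qquad t=\lceil(\ln n)^{1/3}\rceil,\qquad K=\lceil n^{1/t}\rceil .$$
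The notation $\tilde O(\cdot)$ hides a factor $(K\ell)^{O(1)}$, which is $n^{o(1)}$ for inverse-polynomial $\delta$. Note that $2^{O(t^2)}=\tilde O(1)$. Constants may depend on the excluded minor.

We assume $\ell\le n$, since otherwise adding Laplace noise to the edges already gives error $\tilde O(1/\varepsilon)$. *With high probability* means with probability $1-e^{-C\ell}$, for a sufficiently large constant $C$.

### A. Graph Theory

We write $d_w$, or $d$, for the shortest distance. In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the subgraph it induces, with each of its adhesion sets made into a clique. For any vertex set $P$, one can delete at most $K$ bags so that every remaining component has at most $|P|/K$ vertices of $P$.

**Definition 1 (Nearly embedded graph).** A graph $\Gamma$ is *$h$-nearly embedded* if it is the union of a graph $\Gamma_0$ and pairwise disjoint graphs, called *vortices*, as follows.

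- $\Gamma_0$ is drawn in a compact connected surface of Euler genus at most $h$ with at most $h$ boundary components, called *cuffs*.
- Each vortex has its own cuff. This cuff meets $\Gamma_0$ exactly in the vertices $z_1,\dots,z_m$ that the vortex shares with $\Gamma_0$, in this order. We call these vertices *attachments*.
- The vortex has a path decomposition $B(z_1),\dots,B(z_m)$ with $z_i\in B(z_i)$ and $|B(z_i)|\le h$.

**Proposition 1 (Structure theorem [14]).** For every graph $H$ there is an $h$ with the following property. Every $H$-minor-free graph has a tree decomposition with at most $n$ nodes and adhesion sets of size at most $h$, in which each torso becomes $h$-nearly embedded after deleting at most $h$ vertices, called *apices*.

**Proposition 2 (Bags of root paths [15]).** Given a rooted spanning tree of a graph of Euler genus $g$, there is a tree decomposition in which each bag is a union of at most $2g+3$ paths to the root.

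The construction in [15] is written for a breadth-first tree but applies to any spanning tree. One triangulates and takes a spanning tree of the dual that avoids the tree edges. Each face receives the root paths of its corners and of the ends of the $g$ remaining edges.

**Proposition 3 (Grid minors).** An $H$-minor-free graph of tree-width $p$ has a square grid minor of side $\Omega(p)$ [16]. An arbitrary graph of tree-width $p$ has one of side $p^{1/9-o(1)}$ [17].

**Definition 2 (Description).** A table can be *described with $N$ bits within error $a$* if a decoder that uses only public information maps some string of at most $N$ bits to a table that is entrywise within $a$ of it.

### B. Differential Privacy

**Definition 3 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in S]\le e^\varepsilon\Pr[\mathcal M(w')\in S]+\delta$ for all neighbors $w,w'$ and all events $S$.

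Our mechanisms proceed in steps. Fix $w,w'$ and the earlier outputs. A step has *cost* at most $c$ if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ of its law under $w$ from its law under $w'$ is at most $\alpha c$. We use two facts from [18]:

- If probabilities change by a factor at most $e^{x}$ in either direction, the cost is at most $x^2/2$.
- Adding Gaussian noise of variance $s^2$ to a vector that moves by $x$ in $\ell_2$ costs $x^2/(2s^2)$.

**Proposition 4 (Composition).** Suppose that for all neighbors $w,w'$, with probability at least $1-\delta/2$ under $w$, the costs sum to at most $\rho=\varepsilon^2/(9\ln(2/\delta))$. Then the mechanism is $(\varepsilon,\delta)$-DP.

*Proof.* Let $L$ be the log-likelihood ratio of the outputs so far, and let $c$ be the cost so far. For $\lambda>0$, the process $e^{\lambda L-\lambda(\lambda+1)c}$ is a supermartingale under $w$. Markov's inequality with $\lambda=\sqrt{\ln(2/\delta)/\rho}$ gives $\Pr[L>\varepsilon,\ c\le\rho]\le\delta/2$. Hence $\Pr[L>\varepsilon]\le\delta$. $\square$

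**Definition 4 (Quiet procedure).** A procedure is *quiet* if the following holds with high probability on every input $w$ that meets its hypotheses. Its stated error bound is satisfied, and for every $w'$ with $\Delta=\|w-w'\|_1\le1$ its costs sum to $\tilde O(\Delta^2)$. Only the weights that it reads count towards $\Delta$.

Polynomially many quiet calls, in which each weight is read $\tilde O(1)$ times, form a quiet procedure. Running a quiet procedure on $w/\sigma$, for $\sigma\ge1$, divides its cost bound by $\sigma^2$. A procedure stops if an instruction cannot be carried out, which happens only in the failure events.

**Proposition 5 (Guessing).** Let $\|w-w'\|_1\le\lfloor1/\varepsilon\rfloor$. No $(\varepsilon,\delta)$-DP mechanism identifies a uniformly random one of $w,w'$ with probability more than $0.8$.

*Proof.* Group privacy gives parameters $(1,\delta')$ with $\delta'\le(e-1)\delta/\varepsilon<0.18$. So the probability is at most $(e+\delta')/(e+1)<0.8$. $\square$

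## V. Main result

**Theorem 1 (Main theorem).** Fix a graph $H$. Let $G$ be a connected $H$-minor-free graph with $n\ge2$ vertices and tree-width $p$, and put
$$M(d)=\min\{\sqrt p,\ (1+\varepsilon d)^{1/5}\}.$$

(a) There is an $(\varepsilon,\delta)$-DP mechanism that, for every $w$, with probability at least $1-\delta$, estimates all distances $d_w(u,v)$ simultaneously, each within $\tilde O\big(M(d_w(u,v))/\varepsilon\big)$.

(b) Let $D\ge1/\varepsilon$. Suppose an $(\varepsilon,\delta)$-DP mechanism on $G$, for every $w$, with probability at least $9/10$, estimates within $\alpha$ all distances that are at most $D$. Then
$$\alpha=\Omega\!\left(\frac{M(D)}{\varepsilon\log^2(2M(D))}\right).$$

**Corollary 1 (Dichotomy).** Fix $\varepsilon$ and let $\delta=\varepsilon/(10n)$. For a proper minor-closed class, let $\theta\ge0$ be the least exponent such that every distance $d$ can be released with error $n^{o(1)}(1+d)^\theta$. Then $\theta=0$ if the class has bounded tree-width, and $\theta=1/5$ otherwise.

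The upper bounds are part (a). For the lower bound, a minor-closed class of unbounded tree-width contains all grids, and we apply part (b) to the $k\times k$ grid with $D=k^{5/2}/\varepsilon$.

For constant $\varepsilon$, and up to $n^{o(1)}$, part (a) also has the following consequences.

- For weights at most $W$, with $W\ge1$, the error is $(nW)^{1/5}$ on minor-free graphs and $(nW^2)^{1/10}$ on square grids. The corresponding exponents in [6] are $1/3$ and $1/4$.
- For arbitrary weights and $0<\gamma\le1$, the output is a $(1\pm\gamma)$-approximation with additive error $\gamma^{-1/4}$.

We now state the lemmas. The first five hold on any connected graph with at most $n$ vertices and $n^{O(1)}$ edges. We begin with a single source $s$.

**Lemma 1 (Few single-source tables).** For every $w$ and integer $j\ge1$, the weight functions $w'$ with $\|w'-w\|_1\le j$ can be split into $\exp(O(j\log^2(nj)))$ classes. Within a class, each $d_{w'}(s,v)$ varies by at most $3$.

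**Lemma 2 (Single-source release).** A quiet procedure releases $d(s,v)$ for all $v$ with error $\tilde O(1)$.

Next, let $Q$ be a public set of vertex pairs, with distances $d_q$ for $q\in Q$.

**Lemma 3 (Repairing few entries).** Suppose a public table $F$ satisfies $|F_q-d_q|\le\theta$ for all but at most $k$ pairs, where $k\ge1$. A quiet procedure releases all $d_q$ with error $\theta+\tilde O(k^{1/4})$.

**Lemma 4 (Short descriptions give low error).** Suppose $(d_q)_{q\in Q}$ can be described with $N\ge1$ bits within error $\eta$. A quiet procedure releases it with error $4^t\eta+\tilde O(N^{1/4})$.

**Lemma 5 (Coarse copy).** A quiet procedure outputs weights $\hat w$ such that $d_{\hat w}\le\kappa(d_w+1)$ and $d_w\le\kappa(d_{\hat w}+1)$, where $\kappa=\tilde O(1)$.

The next two lemmas supply the short descriptions. In both, $\Gamma$ is $h$-nearly embedded, $\Gamma_0$ is connected, and both $k$ and the total weight are at most $n^{O(1)}$. Distances are taken in all of $\Gamma$. The decoder does not need to know $\Gamma$.

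**Lemma 6 (Compression: cuff case).** Suppose that one or two cuffs without vortices are cycles of $\Gamma_0$ of total length at most $k$. Mark at most $k$ vertices on them, numbered in order along the cuffs. The distances between marked vertices can be described with $\tilde O(k)$ bits within error $O(1)$.

**Lemma 7 (Compression: walk case).** Suppose that at most $k$ given vertices lie on two walks in $\Gamma_0$, each of length at most $k$. The distances between these vertices can be described with $\tilde O(k)$ bits within error $\tilde O(1)$.

We turn to the recursion. Let $\Gamma=(V,E)$ be any connected graph with a tree decomposition, let $U\subseteq V$, and let $0<D\le\infty$. Add edges of weight $D$ between all pairs, and edges of weight $0$ between all pairs outside $U$. The resulting distance is
$$d^*(u,v)=\min\{D,\ d(u,v),\ \psi(u)+\psi(v)\},\qquad \psi(u)=\min\{D,\ d(u,V\setminus U)\}.\tag{1}$$
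Write $\partial P$ for the set of vertices outside $P$ that have a neighbor in $P$ in $\Gamma$.

**Algorithm 1: Release($P$).** *Input:* public upper estimates of $d^*$ on $\partial P$. The first call has $P=U$ and estimates $0$.

1. Choose at most $K$ bags, and let $S$ be the set of their vertices in $P$, so that every component of $\Gamma[P\setminus S]$ has at most $|P|/K$ vertices.
2. Build a graph $\Gamma_P$ on $P\cup\partial P$. It has the edges of $\Gamma$ with an end in $P$, a clique on $\partial P$ weighted by the given estimates, and edges of weight $D$ between all pairs.
3. Release the distances of $\Gamma_P$ on $S\cup\partial P$ by Lemma 4, and add the error bound to each of them.
4. Recurse on the components of $\Gamma[P\setminus S]$.

**Lemma 8 (Recursion on bags).** Suppose that for every $T\subseteq U$ covered by $(t+1)K$ bags, the table of $d^*$ on $T\cup(V\setminus U)$ can be described with $N$ bits within error $a$. Then Algorithm 1 is quiet, reads only edges with an end in $U$, and yields $d^*$ on all of $U$ with error $\tilde O(a+N^{1/4})$.

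**Algorithm 2: A nearly embedded graph at scale $D$.**

1. Cap all weights at $D$. Make $\Gamma_0$ connected by drawing additional public edges of weight $D$.
2. Apply Lemma 5 to $\Gamma_0$ to get $\hat w$, and put $D'=\kappa(D+1)$.
3. Let $R$ be the set of attachments, or a single vertex if there are none. Define the *level* $\lambda(v)=d_{\hat w}(v,R)$ on $\Gamma_0$, and $\lambda=0$ on the vortices.
4. For each non-empty *band* $U_j=\{v:(j-1)D'\le\lambda(v)<(j+2)D'\}$, run Algorithm 1 with $U=U_j$. Use the tree decomposition built from $\hat w$ in the proof of Lemma 9.

**Lemma 9 (Nearly embedded graphs).** For $1\le D\le n^3$, Algorithm 2 is quiet and yields $\min\{d(u,v),D\}$ for all pairs with error $\tilde O(D^{1/5})$.

The last lemma is the lower bound.

**Lemma 10 (Grid minors force error).** There is a constant $C$ such that the following holds for all large $k$ and every graph with a $3k\times3k$ grid minor. Suppose an $(\varepsilon,\delta)$-DP mechanism, on every input, with probability at least $9/10$, estimates within $\alpha$ all distances up to $Ck^{5/2}\sqrt{\log k}/\varepsilon$. Then $\alpha=\Omega(\sqrt k/(\varepsilon\log k))$.

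Lemma 10 needs no excluded minor. With Proposition 3, it shows that every graph of tree-width $p$ requires error $p^{1/18-o(1)}/\varepsilon$. Together with [1], [6], a family of graphs therefore admits polylogarithmic error exactly when its tree-width is polylogarithmic.

For the final algorithm, take the decomposition of Proposition 1 and assign each edge of $G$ to one bag containing both its ends. For a subtree $\tau$, let $G_\tau$ consist of the vertices in its bags and the edges assigned to them. Split the tree recursively at centroids, which gives $O(\log n)$ levels. For a subtree $\tau$ of this recursion, let $B$ be the centroid bag, let $\tau_1,\tau_2,\dots$ be the remaining subtrees, and let $A_j=B\cap V(G_{\tau_j})$. Each $A_j$ is an adhesion set.

**Algorithm 3: Private distances on a minor-free graph.**

1. Divide $w$ by a public number $\sigma$.
2. Estimate all distances with error $\tilde O(\sqrt p)$.
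3. For every power of two $1\le D\le n^3$ and every subtree $\tau$ of the recursion:
   - Apply Lemma 2 in each $G_{\tau_j}$ from each vertex of $A_j$.
   - Weight the torso of $B$. An edge $xy$ gets the minimum of $D$, its own weight if it is assigned to $B$, and its distances in those $G_{\tau_j}$ with $x,y\in A_j$.
   - Apply Lemma 2 in the torso from each apex. Run Algorithm 2 on the torso without its apices.
4. For each pair, choose a non-negative value consistent with all the resulting estimates and their error bounds. Return it multiplied by $\sigma$.

Here Lemma 2 is applied to the component of the source, since all other distances from it are publicly infinite.

#### Proof of Theorem 1

*Part (a).* For step 2, add Laplace noise of scale $1$ to each weight and clip at zero. This locates every distance within $O(n\ell)$. Relative to these estimates, the table of any $\tilde O(p)$ vertices can be described with $\tilde O(p^2)$ bits within error $1$. Lemma 8, with $U=V$, $D=\infty$ and a decomposition of width $p$, gives error $\tilde O(\sqrt p)$.

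For step 3, fix $D$. After truncation at $D$, distances in the weighted torso equal distances in $G_\tau$. A shortest path in the torso either contains an apex or avoids all apices. So Lemmas 2 and 9 give the truncated torso distances within $\tilde O(D^{1/5})$.

Now take a shortest path between two distinct vertices of $G$, and the smallest $\tau$ in the recursion such that $G_\tau$ contains it. The path meets $B$. Cut it at its first and last vertices in $B$. Each end part is either trivial, or lies in some $G_{\tau_j}$ and has an end in $A_j$. Hence minimizing over chains of at most three estimates, and truncating, gives $\min\{d,D\}$ within $\Xi D^{1/5}$ for some $\Xi=\tilde O(1)$.

For step 4, let $d$ be the true distance of a pair after the division by $\sigma$. Let $D$ be the least power of two with $D>d+2\Xi D^{1/5}$, so that $D=\tilde O(1+d)$. If $D\le n^3$, any consistent value is within $2\Xi D^{1/5}$ of $d$. Otherwise $\sqrt p\le D^{1/5}$. In both cases the value is also within $\tilde O(\sqrt p)$ of $d$. So its error is $\tilde O(\min\{\sqrt p,(1+d)^{1/5}\})$.

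It remains to check privacy. The graphs $G_\tau$ at one level of the recursion are edge-disjoint. A change of $\Delta$ in the weights of $G_\tau$ changes its torso weights by at most $h^2\Delta$ in $\ell_1$. Thus, for $\sigma\ge h^2$, the total cost on neighbors is $\tilde O(\sigma^{-2})$ with probability at least $1-\delta/2$. Proposition 4 applies for some $\sigma=\tilde O(1/\varepsilon)$ with $\sigma\ge h^2/\varepsilon$. Multiplying back by $\sigma$ proves (a).

*Part (b).* Write $M=M(D)$ and put $k=\lfloor cM^2/\log(2M)\rfloor$, for a small constant $c$. By Proposition 3, $G$ has a $3k\times3k$ grid minor. Since $M^5\le2\varepsilon D$, the distance bound in Lemma 10 is at most $D$. That lemma gives the claim when $k$ is large.

Otherwise $M=O(1)$. Give one edge weight $0$ or $\lfloor1/\varepsilon\rfloor$, and make all other edges very heavy. Proposition 5 gives $\alpha\ge\lfloor1/\varepsilon\rfloor/2$. $\square$

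### A. Time Complexity

Theorem 1 is information-theoretic. Lemma 2 samples from an exponentially large set, and Lemma 4 searches over all descriptions. We do not claim a polynomial-time implementation. The lower bound holds regardless of running time.

## VI. Conclusion

On a graph that excludes a fixed minor, two numbers determine the optimal error of private distance release up to $n^{o(1)}$: the tree-width and the distance being estimated. The proper minor-closed classes accordingly fall into two groups, with exponents $0$ and $1/5$.

We leave open whether the same bound can be achieved in polynomial time, with only polylogarithmic overhead, or under pure privacy.

## References

[1] J. B. Ebrahimi, A. Tofighi Mohammadi, F. Kermani. Differentially private all-pairs shortest distances for low tree-width graphs. arXiv:2306.05916, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

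[3] A. Sealfon. Shortest paths and distances with differential privacy. PODS, 2016.

[4] J. Y. Chen, B. Ghazi, R. Kumar, P. Manurangsi, S. Narayanan, J. Nelson, Y. Xu. Differentially private all-pairs shortest path distances: improved algorithms and lower bounds. SODA, 2023.

[5] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, C. Wang. The discrepancy of shortest paths. ICALP, 2024.

[6] M. Dinitz, C. Fan, J. Liu, J. Upadhyay, Z. Zou. A generalized binary tree mechanism for differentially private approximation of all-pair distances. arXiv:2504.03354, 2025.

[7] C. Fan, J. Liu, Z. Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.

[8] A. Tofighi Mohammadi, J. B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.

[9] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. J. ACM, 2004.

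[10] A. Abboud, P. Gawrychowski, S. Mozes, O. Weimann. Near-optimal compression for the planar graph metric. SODA, 2018.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[12] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv, 2018.

[13] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[14] N. Robertson, P. D. Seymour. Graph minors XVI: excluding a non-planar graph. J. Combin. Theory B, 2003.

[15] V. Dujmović, P. Morin, D. R. Wood. Layered separators in minor-closed graph classes with applications. J. Combin. Theory B, 2017.

[16] E. Demaine, M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. Combinatorica, 2008.

[17] J. Chuzhoy, Z. Tan. Towards tight(er) bounds for the excluded grid theorem. J. Combin. Theory B, 2021.

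[18] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[19] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. Combinatorica, 1995.

[20] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

## VII. Appendix

### A. Proof of Lemma 1

We encode $d_{w'}(s,\cdot)$ for a decoder that knows $w$. Let $\xi=|w'-w|$, and let $m$ be the number of edges. Give each edge a price $\pi_e=1/m$. Call a path *cheap* if its price is at most $1$. Let $P_{xv}$ be the cheap $x$–$v$ path of least $w$-length, if one exists, with ties broken by a fixed rule.

While some pair has $\xi(P_{xv})>1$, record $(x,v)$ and double the prices on $P_{xv}$. The decoder can replay this process. An edge is doubled at most $1+\log_2m$ times, so there are at most $j(1+\log_2m)$ records. Each record raises the total price by at most $1$. At the end, $\|\pi+\xi\|_1=O(j\log n)$, and $\xi(P_{xv})\le1$ for all pairs.

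Take a shortest-path tree of $w'$ rooted at $s$, and measure depth in it by $\pi+\xi$. For $\theta\in[0,1)$, mark $s$ and every vertex at which $\lfloor\text{depth}+\theta\rfloor$ differs from its value at the parent. By averaging, some $\theta$ gives at most $1+\|\pi+\xi\|_1$ marks. Record each marked vertex $x$ together with the integer $r_x=\lfloor d_{w'}(s,x)-d_w(s,x)\rfloor\in[-j,j]$. The decoder outputs
$$\phi(v)=\min_{x\text{ marked}}\big(d_w(s,x)+r_x+w(P_{xv})\big).$$

Since $\xi(P_{xv})\le1$, every term is at least $d_{w'}(s,v)-2$. The tree path to $v$ from its nearest marked ancestor, possibly $v$ itself, is cheap and has $\xi$-length below $1$. Hence $\phi(v)\le d_{w'}(s,v)+1$.

The encoding has $O(j\log^2(nj))$ bits. Group the weight functions by their encodings. $\square$

### B. Proof of Lemma 2

Release $\tilde w_e=\max\{0,\lfloor w_e+\mathrm{Lap}(1)\rfloor\}$, at cost at most $\Delta^2/2$. Let $X=\{x\ge0:\|x-\tilde w\|_\infty\le C\ell\}$. Replace $w$ by its coordinatewise projection onto $X$. This does not increase $\ell_1$ distances, and with high probability it leaves $w$ unchanged.

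Put $f(x)=d_x(s,\cdot)$ and $Y=\{\lfloor f(x)\rfloor:x\in X\}$, so that $\ln|Y|\le n^{O(1)}$. Write $Y_x(r)=\{y\in Y:\|y-f(x)\|_\infty\le r\}$. The diameter of $X$ is $n^{O(1)}$. So by Lemma 1, every $\ell_1$-ball of integer radius $j\geq1$ in $X$ splits into at most $e^{Lj}$ classes on which $f$ varies by at most $3$, where $L=O(\log^2n)$.

A *$(\lambda,r,Z)$-system* is a family of measures $(\mu_x)_{x\in X}$ on $Y$ such that
$$\mu_x\le e^{\lambda\|x-x'\|_1}\mu_{x'},\qquad \mu_x(Y_x(r))\ge1,\qquad \mu_x(Y)\le Z .$$
The counting measure gives a $(0,1,|Y|)$-system. We claim that any system yields another one with
$$\lambda'=2\lambda+L+1,\qquad r'=r+3K,\qquad Z'=2Ke^{\lambda'}Z^{1/K}.$$

For each $x$, the pigeonhole principle gives $r_x\in\{r,r+3,\dots,r+3(K-1)\}$ such that
$$\mu_x(Y_x(r_x+3))\le Z^{1/K}m_x,\qquad\text{where } m_x=\mu_x(Y_x(r_x)).$$
Let $\nu_x$ be $\mu_x/m_x$ restricted to $Y_x(r_x)$.

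Split the ball of radius $j$ about $c\in X$ into at most $Ke^{Lj}$ classes, on each of which $r_x$ is constant and $f$ varies by at most $3$. In one class, choose $x_0$ with $m_{x_0}$ at most twice the infimum of $m_x$ over the class. For every $x$ in the class, $\nu_x$ is supported in $Y_{x_0}(r_{x_0}+3)$ and is at most $2e^{2\lambda j}\mu_{x_0}/m_{x_0}$. Summing over the classes gives
$$\sum_y\ \sup_{\|x-c\|_1\le j}\nu_x(y)\le2KZ^{1/K}e^{(\lambda'-1)j}.$$

Define $\mu'_c(y)=\sup_xe^{-\lambda'\|x-c\|_1}\nu_x(y)$. The first condition of a system follows from the triangle inequality, and the second from $\mu'_c\ge\nu_c$. For the third, group the points $x$ by $j-1\le\|x-c\|_1\le j$:
$$\mu'_c(Y)\le2KZ^{1/K}e^{\lambda'}\sum_{j\ge1}e^{-j}\le Z'.$$
This proves the claim.

After $O(t)$ iterations, $\lambda$, $r$ and $\ln Z$ are all $\tilde O(1)$. Output $y$ with probability proportional to $\mu_w(y)e^{-\|y-f(w)\|_\infty}$. Since $f$ is $1$-Lipschitz, these probabilities change by a factor at most $e^{2(\lambda+1)\Delta}$. The error exceeds $r+\ln Z+C\ell$ with probability at most $e^{-C\ell}$. $\square$

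### C. Proof of Lemma 3

We may assume $k\le|Q|$. Put $b=\lceil\sqrt k\rceil$ and $\gamma=C\ell\sqrt b$. For $q=(u,v)$, define
$$g_q(x)=d(u,x)+d(x,v)-d_q,\qquad g_q(X)=\min_{x\in X}g_q(x),$$
with $g_q(\emptyset)=\infty$.

*Selecting hubs.* Start with $X=\emptyset$. The score of a vertex $x$ is the $b$-th largest, over $q\in Q$, of
$$\min\{\,|d_q-F_q|-\theta,\ \ g_q(X)-2\gamma,\ \ 2\gamma-g_q(x)\,\}.$$
In each of $b+1$ rounds, add to $X$ a vertex drawn with probability proportional to $\exp(\text{score}/\sqrt b)$. The score is $3$-Lipschitz in $w$, so the total cost is $O(\Delta^2)$. With high probability, each chosen score is within $\gamma$ of the largest one.

A choice with positive score moves $b$ of the at most $k$ wrong pairs from $g_q(X)>2\gamma$ to $g_q(X)<2\gamma$. Since $b(b+1)>k$, some choice has non-positive score. Scores never increase, so at the end all scores are at most $\gamma$.

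Call $q$ *active* if $|d_q-F_q|>\theta+\gamma$ and $g_q(X)>3\gamma$. We have shown that
$$\text{for every vertex }x,\text{ fewer than }b\text{ active pairs have }g_q(x)<\gamma.\tag{2}$$

*Distances to hubs.* Apply Lemma 2 to $w/\sqrt b$ from each $x\in X$. This costs $\tilde O(\Delta^2)$ in total, and gives estimates $\hat d$ with error $\beta=\tilde O(\sqrt b)$. Put
$$U_q=\min_{x\in X}\big(\hat d(u,x)+\hat d(x,v)\big)-2\beta-3\gamma-1,\qquad c=4\beta+3\gamma+1 .$$
Then $U_q\ge d_q-c$. Moreover, $U_q\le d_q-1$ whenever $g_q(X)\le3\gamma$.

*Correction.* Let $y_q$ be the point nearest to $F_q$ in the interval of radius $\theta+\gamma+c+1$ about $\min\{d_q,U_q\}$. It is a $1$-Lipschitz function of $d_q$, and $|y_q-d_q|\le\theta+\tilde O(\sqrt b)$.

Let $\Delta=\|w-w'\|_1\le1$. If $q$ is inactive, then $y_q$ is the same at $w$ and $w'$. Indeed, either $y_q=F_q$ at both inputs, or $\min\{d_q,U_q\}=U_q$ at both.

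If $q$ is active, let $P_q$ and $P'_q$ be its shortest paths under $w$ and $w'$. Then $y_q$ changes by at most $\sum_{e\in P_q\cup P'_q}|w_e-w'_e|$. Every vertex $x$ of these paths has $g_q(x)\le2<\gamma$. By (2), each edge therefore occurs for fewer than $b$ active pairs.

The triangle inequality now gives $\|y(w)-y(w')\|_2\le\sqrt b\,\Delta$. Release $y$ with Gaussian noise of variance $b$. $\square$

### D. Proof of Lemma 4

Let $\mathcal F$ be the set of the at most $2^{N+1}$ decodable tables. Draw public sets $Q=Q_{2t}\supseteq\dots\supseteq Q_0$, where $Q_i$ keeps each element of $Q_{i+1}$ independently with probability $1/K$. Since $|Q|\le n^2\le K^{2t}$, with high probability $|Q_0|=O(\ell)$. Lemma 3, with $F=0$ and $\theta=0$, releases the distances of $Q_0$ with error $e_0=\tilde O(1)$.

Suppose the distances of $Q_i$ have been released with error at most $e_i$, a bound fixed in advance. Choose $F\in\mathcal F$ within $e_i+\eta$ of the released values. Such a table exists by hypothesis, and its error on $Q_i$ is at most $\theta_i=2e_i+\eta$.

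Put $k=\lceil K(N+C\ell)\rceil$. Condition on $Q_{i+1}$, and consider a fixed table with more than $k$ errors above $\theta_i$ on $Q_{i+1}$. The probability that it has none on $Q_i$ is at most $e^{-k/K}$. By a union bound over $\mathcal F$, with high probability the chosen $F$ has at most $k$ such errors on $Q_{i+1}$.

Lemma 3 now gives $e_{i+1}=2e_i+\eta+\tilde O(N^{1/4})$. Hence $e_{2t}\le4^t\eta+\tilde O(N^{1/4})$. $\square$

### E. Proof of Lemma 5

We use the basic step of Bourgain's embedding [19]. Choose $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil\}$, and put each vertex in a set $A$ independently with probability $2^{-j}$. For any $u,v$, with probability $\Omega(1/\log n)$, the set $A$ is non-empty and $|d(u,A)-d(v,A)|=\Omega(d(u,v)/\log n)$.

Draw $O(\ell^2)$ such sets. For each non-empty one, release $d(\cdot,A)$ with error $\beta=\tilde O(1)$, by applying Lemma 2 with $A$ contracted. Let $\rho(u,v)$ be the largest absolute difference between the released values at $u$ and at $v$. With high probability, all pairs satisfy
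$$\rho\le d_w+2\beta,\qquad d_w\le C\log n\,(\rho+2\beta).$$
Output any $\hat w$ whose distances satisfy the same inequalities. One exists, because $w$ does. Combining the inequalities for $w$ and $\hat w$ proves the lemma. $\square$

### F. Proof of Lemma 6

We first describe the distances $d_0$ in $\Gamma_0$, and then the lengths of the shortest paths that meet a vortex. The decoder takes the minimum. Every number used has $O(\log n)$ bits.

**Paths in the surface.** Let $(u_i)$ and $(v_j)$ be the lists of marked vertices on two cuffs, possibly the same one. Put
$$\phi_i(v)=d_0(u_{i+1},v)-d_0(u_i,v),\qquad m_{ij}=\phi_i(v_{j+1})-\phi_i(v_j).$$
The function $\phi_i$ does not decrease along a shortest path towards $u_i$, and it does not increase along one towards $u_{i+1}$. So for each real $\theta$, the sets $\{\phi_i>\theta\}$ and $\{\phi_i\le\theta\}$ are connected or empty.

Suppose the sequence $(v_j)$ switches $2r$ times between these sets. Then $r$ disjoint consecutive pairs meet both sets. Cap the cuff with a disk. In the disk, draw for each such pair a new vertex adjacent to both its members, and one further vertex adjacent to all the new vertices. Contracting the two sets gives a drawing of $K_{3,r}$. By Euler's formula, $r\le2h+2$.

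We have $|\phi_i|\le d_0(u_i,u_{i+1})$. Integrating the number of switches over $\theta$ therefore gives $\sum_j|m_{ij}|=O(d_0(u_i,u_{i+1}))$. Hence $\sum_{i,j}|m_{ij}|=O(k)$. Moreover,
$$d_0(u_i,v_j)=d_0(u_i,v_1)+d_0(u_1,v_j)-d_0(u_1,v_1)+\sum_{i'<i,\ j'<j}m_{i'j'}.$$

Let $\Lambda=\lceil\log_2k\rceil+1$. The last sum splits into at most $\Lambda^2$ sums over dyadic rectangles, and each entry lies in at most $\Lambda^2$ dyadic rectangles. Round the sum of each dyadic rectangle towards zero to a multiple of $\Lambda^{-2}$. Only $O(k\Lambda^4)$ of these sums remain non-zero. Record them, together with the rounded first row and first column. This describes $d_0$ within $O(1)$.

**Paths that meet a vortex.** Perturb the weights slightly so that shortest paths in $\Gamma$ are unique. It suffices to spend $\tilde O(k')$ bits on two lists $(u_i)$, $(v_j)$ of at most $k'$ vertices each, lying in order on disjoint boundary arcs $A$, $A'$. Pairs on a common cuff reduce to this case by repeatedly halving its list.

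Call $(i,j)$ *deep* if the shortest $u_i$–$v_j$ path $P$ meets a vortex. Let $x$ and $y$ be the first and last attachments on $P$. Its *legs* $L=P[u_i,x]$ and $R=P[y,v_j]$ lie in $\Gamma_0$. Turn $P$ into a curve $\bar P$ in the surface as follows: replace each maximal subpath in a vortex, say from $z_a$ to $z_b$, by the arc of the cuff through the attachments with indices between $a$ and $b$.

Cap all cuffs with disks, obtaining a closed surface $\Sigma$. Choose a center in the cap of each vortex. In the cap at $A$, take a thin rectangle with $A$ as one side. Choose points $c_1,c_2$ on its opposite side so that, for $i\ne i'$, the segments $c_1u_i$ and $c_2u_{i'}$ cross exactly when $i'<i$. Choose $c'_1,c'_2$ in the same way in a disjoint rectangle at $A'$. Using these segments and radii of the caps, extend:

- $L$ to a curve $\hat L$ from $c_1$ to a center;
- $R$ to a curve $\hat R$ from a center to $c'_1$;
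- $\bar P$ to a curve $\hat P$ from $c_2$ to $c'_2$.

Let $X$ consist of $c_1$, $c'_1$ and the centers, and let $Y=\{c_2,c'_2\}$. The *type* of $(i,j)$ consists of the classes of $\hat L$ and $\hat R$ in $H_1(\Sigma\setminus Y,X;\mathbb Z_2)$ and the class of $\hat P$ in $H_1(\Sigma\setminus X,Y;\mathbb Z_2)$. These spaces have dimension $O(h)$, so there are $O(1)$ types. Fix one type.

*Claim.* After possibly reversing each list, the following holds. If $(i,j)$ and $(i',j')$ are deep pairs of this type with $i'>i$ and $j'>j$, then the shortest path $P'$ of the second pair meets $B(x)\cup B(y)$, where $x,y$ belong to the first pair.

The mod $2$ intersection number of $\hat L$ and $\hat P'$ depends only on their classes, so it is a constant of the type. Suppose that $i\ne i'$ and that $\bar P'$ is disjoint from $L$. Then the only possible crossing is between the segments $c_1u_i$ and $c_2u_{i'}$, so the constant determines the order of $i$ and $i'$. For the opposite order, $\bar P'$ must meet $L$. The same argument applies to $R$ and $j,j'$. Orient the lists so that $i'>i$ and $j'>j$ force $\bar P'$ to meet both legs.

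Suppose $\bar P'$ meets $L$ on a substituted arc. Then that arc contains $x$, the only point of $L$ on the cuff of a vortex. By the definition of a path decomposition, the corresponding vortex subpath of $P'$ meets $B(x)$. The same holds for $R$ and $B(y)$.

In the remaining case, $P'$ shares a vertex with each leg. By uniqueness of shortest paths, it contains the part of $P$ between these two vertices, and so it contains $x$. This proves the claim.

Now consider the dyadic squares in the array of pairs, padded so that its side is a power of two. Call a square *dominated* if some deep pair of the type has both indices smaller than all the corresponding indices in the square. Call a square *live* if it contains a deep pair of the type and is not dominated.

Among the squares of side $s$, each diagonal contains at most one live square. So there are $O(k'/s)$ live squares of that side. Every deep pair of the type lies either in a live square of side $1$ or in a dominated child of a live square.

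For a live square of side $1$, record the distance itself. For a dominated child, the claim gives at most $2h$ vertices that meet the paths of all its deep pairs of the type. Record the rounded distances from these vertices to the $u_i$ and $v_j$ of that square. This takes $O(k')$ numbers for each side length.

Every route recorded in this way is a walk in $\Gamma$, and every deep pair has its shortest path among the routes. So the minimum taken by the decoder is correct within $O(1)$. $\square$

### G. Proof of Lemma 7

Cap all cuffs without vortices. Move each attachment slightly into the surface, leaving on the cuff a copy that takes over its role in the vortex, and join the two by an edge of weight zero. Distances are unchanged, and the walks now avoid the boundary.

The $i$-th *cell* of a walk is the set of vertices that it visits at cumulative length in $[i,i+1)$. Cells may be empty. Pad the number of cells of each walk to $K^r\le K(k+1)$, so that $r=O(t)$. Group the cells into a $K$-ary hierarchy of consecutive *blocks*. A block of $k'$ cells is a subwalk of length less than $k'$.

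We describe tables indexed by cells, and record a cell for each given vertex. For a single cell, the table $0$ has error at most $1$.

*Claim.* Let $I$ and $J$ be non-empty blocks of $k'$ cells. Given the tables for $I\times I$ and $J\times J$ with error $e$, a further $\tilde O(k')$ bits give the table for $I\times J$ with error $2e+O(1)$.

Take a spanning tree of each component of $I\cup J$. There are one or two trees, of total length less than $2k'$. If a tree is a single vertex, give it a pendant edge of weight zero. Cut the surface open along the trees. Each tree becomes a new cuff, bounded by a cycle with two copies of each of its edges.

The resulting graph $\Gamma'$ is $(h+2)$-nearly embedded, and its surface part is connected. Walks in $\Gamma'$ project to walks of the same length in $\Gamma$. Conversely, a path of $\Gamma$ with no internal vertex in $I\cup J$ lifts to $\Gamma'$.

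Split the vertices of the new cuffs into $O(k')$ consecutive runs of length less than $1$. In each run, mark one copy of a vertex of $I$ and one copy of a vertex of $J$, where these exist. Record a cell of $I$, respectively $J$, for each marked copy. Describe the distances in $\Gamma'$ between marked copies by Lemma 6. For $u\in I$ and $v\in J$, the decoder can now evaluate, within $2e+O(1)$,
$$\min_{x,y}\ \big(d(u,x)+d_{\Gamma'}(x,y)+d(y,v)\big),\tag{3}$$
where $x$ and $y$ range over the marked copies from $I$ and from $J$.

Expression (3) is at least $d(u,v)$. For the other direction, take a shortest $u$–$v$ path. Let $x_0$ be its last vertex in $I$, and let $y_0$ be its first vertex in $J$ from $x_0$ onwards. The subpath between them lifts to $\Gamma'$, and each end of the lift is within $1$ of a suitable marked copy. So (3) is at most $d(u,v)+4$. This proves the claim.

Apply the claim to all pairs of sibling blocks, from the bottom of the hierarchy upwards, and finally to the two whole walks. The level with blocks of $k'$ cells has $O(K^{r+1}/k')$ such pairs. The total is $\tilde O(k)$ bits, and the error is $O(2^r)=\tilde O(1)$. $\square$

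### H. Proof of Lemma 8

The recursion has depth at most $t+1$. The sets $P$ at one depth are disjoint and non-adjacent. So each edge is read at most once per depth, and only if it has an end in $U$.

We show by induction that the estimates released at depth $i$ lie in $[d^*,d^*+e_i]$, starting from $e_0=0$ for the initial estimates. For a call at depth $i$,
$$d^*\le d_{\Gamma_P}\le d^*+e_{i-1}.$$
The first inequality holds edge by edge. For the second, take a shortest path for $d^*$ of length less than $D$. If it has vertices outside $P$, then the first and last of them lie in $\partial P$. Replace the part between them by one clique edge.

The set $S\cup\partial P$ is covered by $V\setminus U$ and the bags chosen in this call and its ancestors. Hence Lemma 4 applies with $\eta=a+e_{i-1}$, and the call is quiet. After the error bound is added, we may take
$$e_i=3\cdot4^te_{i-1}+\tilde O(a+N^{1/4}).$$
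Since $2^{O(t^2)}=\tilde O(1)$, every $e_i$ is $\tilde O(a+N^{1/4})$.

Treat all released estimates as edges, and output their shortest distances truncated at $D$. The output is at least $d^*$. For the other direction, take a shortest path for $d^*$ between $u,v\in U$, of length less than $D$. Give each vertex of $U$ the depth of the call that puts it in $S$, and give depth $0$ to all other vertices.

Walk along the path from $u$, marking $u$ and every vertex at which the depth reaches a new minimum. Do the same from $v$. In any call, all vertices of $\partial P$ have smaller depth than those of $P$. Therefore any two consecutive marked vertices lie together in the set $S\cup\partial P$ of one call. The path is thus covered by $O(t)$ released estimates, which proves the error bound. $\square$

### I. Proof of Lemma 9

Step 1 does not change $\min\{d,D\}$ and does not increase $\ell_1$ distances between inputs.

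*Bands.* Consider a path in $\Gamma$ of length at most $D$. If it avoids the vortices, its levels differ by at most $D'$, by Lemma 5. Otherwise each of its vertices lies in a vortex or is within $D$ of $R$ in $\Gamma_0$, so all its levels lie in $[0,D']$.

Hence, for $j=\lfloor\lambda(u)/D'\rfloor$, every vertex within distance $D$ of $u$ lies in $U_j$. For this band, (1) gives $d^*(u,v)=\min\{d(u,v),D\}$, and this value is $D$ when $v\notin U_j$. Each edge has an end in at most six bands. So it suffices to verify the hypothesis of Lemma 8 for one band $U$.

*The tree decomposition.* Take a shortest-path forest of $\hat w$ in $\Gamma_0$ whose roots are the vertices of $R$. Add to $\Gamma_0$ the edges $z_iz_{i+1}$ of every vortex, and a new root adjacent to all of $R$. The resulting graph has Euler genus $O(h)$. The forest extends to a spanning tree in which every root path contains at most one attachment.

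Apply Proposition 2 and delete the new root. Add $B(z)$ to every bag that contains an attachment $z$. The result is a tree decomposition of $\Gamma$, because the attachments $z$ whose set $B(z)$ contains a given vertex form a path. Each bag consists of $O(1)$ root paths and $O(1)$ further vertices. Levels are monotone along a root path, so it meets $U$ in a *segment* of $\hat w$-length less than $3D'$.

*The description.* Put $a=D^{1/5}$. A set $T$ as in Lemma 8 is covered by $\tilde O(1)$ segments and $\tilde O(1)$ further vertices. On each segment, keep one representative for each value of $\lfloor\lambda/a\rfloor$. This choice is public, and there are $\tilde O(D/a)$ representatives.

By Lemma 5, every vertex of a segment is within $w$-distance $\kappa(a+1)$ of its representative. By the same lemma, the representatives of one segment lie on a walk in $\Gamma_0$ of $w$-length $\tilde O(D)$.

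Apply Lemma 7, with the weights $w/a$ and $k=\tilde O(D/a)$, to the representatives of every pair of segments. Also record, rounded to integers:

- the distances from the further vertices to each other and to all representatives;
- the values of $\psi$ at the further vertices and at all representatives.

By (1), this describes $d^*$ on $T\cup(V\setminus U)$ with $N=\tilde O(D^{4/5})$ bits within error $\tilde O(a)$. Lemma 8 gives error $\tilde O(D^{1/5})$. $\square$

### J. Proof of Lemma 10

*The graph.* Take vertices $(i,y)$ for $0\le i\le k$ and $1\le y\le2k$. Column $i$ has the *flat* edges from $(i-1,y)$ to $(i,y)$ and the *rising* edges from $(i-1,y-1)$ to $(i,y)$. The map $(i,y)\mapsto(i-y,y)$ shows that this is a subgraph of the $3k\times3k$ grid. It suffices to treat this graph, because contracted edges can be given weight zero and deleted edges a very large weight.

Fix a permutation $\pi$ of $[k]$. For $y,j\in[k]$, let $P_{y,j}$ be the path that starts at $(0,y)$, crosses all columns, and rises exactly in the columns with $\pi(i)\le j$. Let $A$ be the incidence matrix of these $k^2$ paths against the $m=2k^2$ vertices with $i\ge1$. Then $\operatorname{tr}(A^{\mathsf T}A)=k^3$.

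*A well-conditioned set of coordinates.* For $j>j'$, the vertical offset between $P_{y,j}$ and $P_{y',j'}$ increases in the $j-j'$ columns with $j'<\pi(i)\le j$, and is otherwise constant. So $\sum_{y'}(AA^{\mathsf T})_{(y,j),(y',j')}^2$ is at most the number of ordered pairs of layers with no such column between them. For a uniformly random $\pi$, its expectation is at most
$$\sum_{i,i'\in[k]}\Big(1-\frac{j-j'}k\Big)^{|i-i'|}\le\frac{2k^2}{j-j'}.$$
For $j=j'$, the sum equals $k^2$. Hence we can fix $\pi$ so that $\operatorname{tr}\big((A^{\mathsf T}A)^2\big)=O(k^4\log k)$.

The eigenvalues of $A^{\mathsf T}A$ that are at least $k/4$ sum to at least $k^3/2$. By Cauchy–Schwarz, their number is $r=\Omega(k^2/\log k)$. Let $\Pi$ be the orthogonal projection onto their eigenspaces.

The restricted invertibility theorem [20], applied to a rank-$r$ orthogonal projection on $\mathbb R^m$, gives a set $S$ of at least $\lfloor r/4\rfloor$ coordinates such that $\|\Pi x\|_2^2\ge\frac r{4m}\|x\|_2^2$ for all $x$ supported on $S$. For such $x$,
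$$\|Ax\|_2^2=\Omega(k/\log k)\,\|x\|_2^2.\tag{4}$$

*The weights.* Let $x$ have independent uniform signs on $S$ and be zero elsewhere. Put $\mu=8\sqrt{k\ln k}$, and measure lengths in units of $u=\lfloor1/\varepsilon\rfloor/4$. The flat edge into $(i,y)$ gets weight $\mu k+x_{i,y}$. The rising edge into it gets weight $\mu k+\mu\pi(i)+x_{i,y}$.

Flipping one sign changes the weights by at most $4u=\lfloor1/\varepsilon\rfloor$. The length of $P_{y,j}$ is a public number plus $u(Ax)_{y,j}$, and it is $O(k^{5/2}\sqrt{\log k}/\varepsilon)$.

We show that, with probability at least $1-2/k$, all the $P_{y,j}$ are shortest paths. Fix $y,j$. Subtract $\mu(j+\frac12)$ from each forward traversal of a rising edge, and add it to each backward traversal. This shifts the lengths of all paths with the given endpoints equally. Ignoring $x$, every step now has positive cost, a backward step costs at least $\mu k$, and $P_{y,j}$ takes the cheaper forward step in each column.

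- A competing path with $b\ge1$ backward steps costs at least $b\mu k$ more. The signs compensate at most $2k+2b<b\mu k$.
- A competing forward path that makes a different choice in $s\ge1$ columns costs at least $\mu s/2$ more. The signs contribute a sum of at most $2k$ independent terms $\pm1$ to the difference. By Hoeffding's inequality, this path is shorter with probability at most $e^{-\mu^2s^2/(16k)}=k^{-4s^2}$. There are at most $k^s$ such paths.

The total failure probability is at most $k^2\sum_{s\ge1}k^{s-4s^2}\le2/k$.

*Reconstruction.* With probability at least $0.9-2/k$, the mechanism therefore reveals $Ax$ within $\alpha/u$ in every coordinate. Choose any sign vector $\hat x$ on $S$ that is consistent with its output. Then $\|A(x-\hat x)\|_2^2\le4k^2\alpha^2/u^2$. By (4), $\hat x$ has $O(k\log k\cdot\alpha^2/u^2)$ wrong signs.

If $\alpha\le cu\sqrt k/\log k$ for a small constant $c$, this number is at most $|S|/100$. Some sign is then guessed correctly with probability at least $0.99(0.9-2/k)>0.8$. Conditioning on the other signs contradicts Proposition 5. Since $u\ge1/(8\varepsilon)$, the lemma follows. $\square$
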